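# Sharp Order Barriers for Unrolled ODE-nets in High Dimension: The Data Double the Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ODE-net that unrolls $L$ iterations of an implicit scheme calls its network in $L+1$ successive rounds. Zhu, Bertalan, Zhu, Tang and Kevrekidis showed that unrolling changes the learning target by $O(h^{L+1})$ for fixed-point iteration and by $O(h^{2^{L+1}-1})$ for Newton iteration. We ask for the highest order that any computation with the same rounds can reach, and determine it for deterministic algorithms, bounded analytic vector fields and large state dimension $D$. If round $j$ evaluates derivatives up to order $k_j$, the optimal order $p$ of a solver is given by an explicit recursion. It does not increase when that round may make $\varepsilon D^{k_j+2}$ arbitrary linear measurements, with $\varepsilon$ small. For the implicit Euler, midpoint and trapezoidal schemes, fixed-point unrolling is optimal. Newton unrolling is not: the optimal exponent for its calls is $3\cdot2^L-2$. We then let the loss use a window of $M+1$ exact, equidistant snapshots to decide where to call the network. Among losses that control a constant bias of the network on each window, the optimal order is $2\lfloor (M+1)(p+1)/2\rfloor-2$. For pairs of snapshots this is exactly $2p$.

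**Key words.** learning dynamics, ODE-nets, unrolled implicit schemes, inverse modified differential equations, order barriers

**MSC codes.** 65L06, 65L09, 65L70, 65Y20

## 1. Introduction

An ODE-net represents an unknown vector field by a neural network and fits it to observed trajectories through a numerical integrator [3, 16]. The integrator biases the result. Training approaches an inverse modified differential equation (IMDE), whose numerical solution reproduces the data, and its distance from the true equation is governed by the order of the integrator [20].

Implicit integrators are usually implemented by unrolling $L$ iterations for the stage equations. Zhu et al. [19] proved that the IMDEs of the unrolled and the exactly solved scheme differ by $O(h^{L^*+1})$. Here $L^*=L$ for fixed-point iteration and $L^*=2^{L+1}-2$ for Newton iteration. These exponents underlie their adaptive choice of $L$.

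They describe two particular ways of using $L+1$ rounds of network calls. One could instead use Anderson acceleration, Broyden's method or Jacobian–vector products. In a learning problem one could also place the calls using the observed later states, which an initial value solver never sees. This raises the question studied here: *what is the highest order attainable with a given sequence of rounds of network calls?*

We answer it in large dimension, for deterministic algorithms and bounded analytic fields. For the two patterns of calls in [19], the exponents are as follows.

| Calls | Exponent in [19] | Best solver | Best loss on two snapshots |
|---|---|---|---|
| $L+1$ rounds of values | $L+1$ | $L+1$ | $2L+2$ |
| $L\ge1$ rounds of values and Jacobians, then one of values | $2^{L+1}-1$ | $3\cdot2^L-2$ | $3\cdot2^{L+1}-4$ |

The theorems cover every pattern of derivative calls and every number of equidistant snapshots. The order of a loss is defined window by window in Section 2. The constructions work in every dimension. The lower bounds limit the size of each round relative to the dimension, but assume nothing about the form of the algorithm, not even continuity.

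### 1.1. Related works

The order of an explicit Runge–Kutta method is at most its number of sequential stages; see [6]. Jackson, Kværnø and Nørsett [7] used rooted trees to analyse simple, modified Newton and full Newton iterations for the stages. When only values and Jacobians are used, our upper bound for solvers is an estimate of this kind, and the iteration is that of Shamanskii [17]. For higher derivatives we use Abel–Goncharov interpolation [5].

Inserting observations into the network is the principle of linear multistep networks [10, 14] and of inverse-explicit integrators [13]. The known barriers concern fixed families of formulas. A linear $M$-step formula has order at most $2M$ [4], and an $s$-stage mono-implicit Runge–Kutta method has order at most $s+1$ [2]. Our optimal loss is built from a multistep multiderivative formula of the classical Hermite–Obreshkov type; see [15].

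Lower bounds that depend only on the available information are standard for operator equations [18] and initial value problems [9]. We use the resisting oracle idea of Nemirovski and Yudin [12]. Related lower bounds for parallel and higher-order optimization appear in [1, 11]. Jang and Ryu [8] recently showed that higher derivatives do not improve worst-case rates for computing fixed points. Our regime is local, with $h\to0$ under uniform analytic bounds, and there derivatives do help.

To our knowledge, the matching lower bounds are new. They give exact exponents for arbitrary patterns of calls, allow rounds of nearly the next derivative's size, and apply when the trajectory data are supplied to the algorithm.

## 2. Problem setup

We use the maximum norm on $\mathbb C^D$ and write $\mathcal B(\rho)$ for the closed complex ball of radius $\rho$ about $0$. Let $\mathcal F$ be the set of vector fields that are analytic on $\mathcal B(3)$, real at real points, and bounded by $1$ on $\mathcal B(3)$. The true field $f$ and the network $g=f_\theta$ are arbitrary members of $\mathcal F$. This is a normalized form of the hypothesis in [19]. Initial points $x$ are real with $\|x\|\le1$ unless stated otherwise.

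The exact flow is $\phi_{t,g}$. A consistent Runge–Kutta scheme $(A,b)$ is written as

$$
v_i=x+h\sum_{l=1}^I a_{il}\,g(v_l),\qquad \Phi_{h,g}(x)=x+h\sum_{i=1}^I b_i\,g(v_i). \tag{2.1}
$$

**Rounds.** A *measurement* is the value of a real linear functional at $g$. A value of $g$, a Jacobian–vector product and a vector–Jacobian product each consist of $D$ measurements. A Jacobian consists of $D^2$.

An *algorithm with $r$ rounds* chooses the functionals of each round as an arbitrary deterministic function of its input and of the results of earlier rounds. Its output is an arbitrary function of its input and all results. It has no other access to $g$.

A *schedule* is a sequence $\mathbf k=(k_1,\dots,k_r)$ of nonnegative integers. Put $K=\max_jk_j$. An algorithm is *within budget $\mathbf k$* if round $j$ makes at most

$$
N_j=\varepsilon D^{k_j+2},\qquad \varepsilon=\frac1{r\,(K+1)!\,(3r+3)^{K+2}}, \tag{2.2}
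$$

measurements. Evaluating $g,g',\dots,g^{(k_j)}$ at a fixed number of points takes $O(D^{k_j+1})$ measurements, so it is within budget for large $D$.

**Solvers and losses.** A *solver* is an algorithm with input $(h,x)$ and output in $\mathbb R^D$. A *loss* is an algorithm with output $\ell_h(Y;g)\ge0$, whose input consists of $h$ and a window

$$
Y=Y_f(x)=(y_0,\dots,y_M),\qquad y_m=\phi_{mh,f}(x).
$$

Training minimizes the sum of $\ell_h^2$ over the observed windows. A *shooting loss*, such as that of [19], has the form

$$
\ell_h^2=\sum_{m=1}^M\frac{\|\hat y_m-y_m\|_2^2}{(mh)^2},
$$

where the predictions $\hat y_m$ are computed without using $y_1,\dots,y_M$.

**Definition 2.1.** A loss has *order $s$* if there are $C,h_0>0$ such that

$$
\ell_h(Y_f(x);f)\le Ch^s,\qquad \|g-f\|\le C\big(h^s+\ell_h(Y_f(x);g)\big) \tag{2.3}
$$

for $0<h\le h_0$, all initial points $x$, and all $f,g\in\mathcal F$ whose difference is constant.

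The first condition says that the true field fits the data. The second says that a window detects an error in the output bias of the network. Corollary 3.3 relates this definition to the IMDE.

Below, $C,c,h_0$ denote positive constants that may depend on $D$, $\mathbf k$, $M$ and the scheme. They do not depend on $h$, $x$ or the fields.

## 3. Order analysis

### 3.1. The order of a schedule

Put $K_j=\max_{i\le j}k_i$. For $0\le n\le K_j$, let

$$
\iota(j,n)=\max\{i\le j:\ k_i\ge n\}
$$

be the last round up to $j$ that evaluates an $n$th derivative. Define

$$
S_1=1,\qquad S_{j+1}=1+\sum_{n=0}^{K_j}S_{\iota(j,n)},\qquad p=S_{r+1}-1. \tag{3.1}
$$

Since $\iota(j,0)=j$, the sequence $S_j$ is strictly increasing. For $M\ge1$ define

$$
p_M=2\Big\lfloor\frac{(M+1)(p+1)}2\Big\rfloor-2. \tag{3.2}
$$

In particular $p_1=2p$.

Fixed-point unrolling has $r=L+1$ and $\mathbf k=(0,\dots,0)$, so $p=L+1$. Newton unrolling with $L\ge1$ has $\mathbf k=(1,\dots,1,0)$. Then $S_j=2^j-1$ for $j\le L+1$, and

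$$
p=S_{L+1}+S_L=3\cdot2^L-2.
$$

We also need one coefficient of the scheme (2.1). With componentwise products, set

$$
\psi_1=A\mathbf 1,\qquad \pi_j=\prod_{n=0}^{K_j}\psi_{\iota(j,n)},\qquad \psi_{j+1}=A\pi_j,\qquad \beta=b^\top\pi_r .
$$

This is the elementary weight of a rooted tree with $p+1$ vertices, so $\beta\ne0$ if the scheme has order at least $p+1$. Also $\beta>0$ if all coefficients are nonnegative and $b_ia_{ii}>0$ for some $i$. This covers the implicit Euler, midpoint and trapezoidal schemes used in [19].

### 3.2. Main results

**Theorem 3.1 (The optimal order of a solver is $p$).** *Let $\mathbf k$ be a schedule.*

*(a) For every $D$ and every consistent scheme (2.1), Algorithm 4.1 evaluates derivatives up to order $k_j$ at $I$ points in round $j$. Its output satisfies*

$$
\|\Psi_{h,g}(x)-\Phi_{h,g}(x)\|\le Ch^{p+1}\qquad(g\in\mathcal F,\ 0<h\le h_0).
$$

*If the scheme has order at least $p$, the same bound holds with $\phi$ in place of $\Phi$.*

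*(b) Let $D\ge3r+3$. There are $c,h_0>0$ such that every solver $\widetilde\Psi$ within budget $\mathbf k$ satisfies*

$$
\sup_{g\in\mathcal F}\|\widetilde\Psi_{h,g}(0)-\phi_{h,g}(0)\|\ge ch^{p+1}\qquad(0<h\le h_0).
$$

*If $\beta\neq0$, the same bound holds with $\Phi$ in place of $\phi$.*

*Proof.* See Appendices B.1 and B.3. ∎

For example, Anderson acceleration and Broyden's method cannot improve the worst-case exponent of fixed-point unrolling when $\beta\ne0$ and $D$ is large relative to $L$.

The power of $D$ in (2.2) is sharp. A sufficiently large multiple of $D^{k_j+2}$ measurements pays for one more derivative in round $j$, and this strictly increases $p$.

The next theorem gives the exact gain from the later snapshots.

**Theorem 3.2 (The optimal order of a loss is $p_M$).** *Let $\mathbf k$ be a schedule and $M\ge1$.*

*(a) For every $D$, the residual $R_h$ in (4.4) evaluates derivatives up to order $k_j$ in round $j$, at a number of points independent of $D$. The loss $\|R_h\|$ has order $p_M$. Moreover, for all $f,g\in\mathcal F$ and $0<h\le h_0$,*

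$$
\|g-f\|_{\mathcal B(1/2)}\le Ch^{p_M}+2\sup_{x\in\mathcal B(1)}\|R_h(Y_f(x);g)\|. \tag{3.3}
$$

*(b) If $D\ge3r+3$, no loss within budget $\mathbf k$ has order greater than $p_M$.*

*(c) For all sufficiently large $D$, the highest order of a shooting loss within budget $\mathbf k$ is $p$.*

*Proof.* See Appendix B.4. ∎

Estimate (3.3) has the form of the error estimate in [19], including the supremum over a complex ball.

To express these results in terms of learning targets, call a vector-valued residual *regular* if $R_h(Y_f(x);g)$ extends analytically to a fixed disc $|h|\le h_0$, is uniformly bounded there, and has an expansion

$$
R_h(Y_f(x);g)=g(x)-f(x)+\sum_{n\ge1}h^nR^{[n]}(f,g)(x). \tag{3.4}
$$

Each $R^{[n]}$ is required to be a polynomial in finitely many derivatives of $f$ and $g$. The *IMDE* of the residual is the unique formal series $f_h=f+hf_1+\cdots$ with $R_h(Y_f;f_h)=0$. A solver is regular if $(\Psi_{h,g}(x)-y_1)/h$ is regular. In that case this is the IMDE of [19, 20].

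**Corollary 3.3 (Optimal learning targets).** *Let $D$ be sufficiently large.*

*(a) Suppose $\beta\ne0$, and let $\hat f_h$ be the IMDE of (2.1). The largest $s$ for which a regular solver within budget $\mathbf k$ can have $f_h-\hat f_h=O(h^s)$ for every $f\in\mathcal F$ is $p$.*

*(b) The largest $s$ for which a regular residual within budget $\mathbf k$ can have $f_h-f=O(h^s)$ for every $f\in\mathcal F$ is $p_M$.*

*Proof.* See Appendix B.5. ∎

## 4. Implementation of the optimal schemes

The optimal solver keeps the most recent value of each derivative and replaces the network by a polynomial matching those values.

**Algorithm 4.1 (Unrolling with a schedule).** Set $v_i^1=x$ for all $i$. For $j=1,\dots,r$:

1. Evaluate $g,g',\dots,g^{(k_j)}$ at $v_1^j,\dots,v_I^j$.
2. For each $i$, form the polynomial field $P_i^j$ of degree at most $K_j$ with
$$
(P_i^j)^{(n)}\big(v_i^{\iota(j,n)}\big)=g^{(n)}\big(v_i^{\iota(j,n)}\big),\qquad 0\le n\le K_j. \tag{4.1}
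$$
3. Find the solution near $x$ of
$$
v_i^{j+1}=x+h\sum_l a_{il}P_l^j(v_l^{j+1}). \tag{4.2}
$$

Return $\Psi_{h,g}(x)=x+h\sum_ib_iP_i^r(v_i^{r+1})$.

Steps 2 and 3 do not call the network. For $\mathbf k=(0,\dots,0)$ this is the fixed-point unrolling of [19]. For $\mathbf k=(1,\dots,1,0)$ the first $L$ rounds are Newton steps, and the last uses

$$
P_i^{L+1}(v)=g(v_i^{L+1})+g'(v_i^{L})(v-v_i^{L+1}).
$$

Its linear system has the same matrix as the last Newton step. The improvement from $2^{L+1}-1$ to $3\cdot2^L-2$ therefore needs one more solve with a matrix that has already been factored.

For the optimal loss, let $\Psi$ be Algorithm 4.1 for a Gauss scheme of order at least $p$. Lemma A.2 provides weights $\alpha_{m,n}$ such that

$$
\sum_{m=0}^M\sum_{n=0}^p\alpha_{m,n}u^{(n)}(m)=0\quad\text{if }\deg u\le p_M,\qquad \sum_{m=0}^M\alpha_{m,1}=1. \tag{4.3}
$$

By Lagrange interpolation, choose $\delta_{n,l}$ with $\sum_{l=0}^{p_M}\delta_{n,l}u(l/p_M)=u^{(n)}(0)$ for all polynomials of degree at most $p_M$. Put $w_{m,l}=\sum_{n=0}^p\alpha_{m,n}\delta_{n,l}$ and

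$$
R_h(Y;g)=\frac1h\sum_{m=0}^M\sum_{l=0}^{p_M}w_{m,l}\,\Psi_{lh/p_M,\,g}(y_m). \tag{4.4}
$$

Every step in this sum starts from an observed state. All steps can therefore share the same $r$ rounds.

## 5. Examples

The examples are exact calculations.

### 5.1. Newton iteration for implicit Euler

For $L=1$, let $J=g'(x)$ and $v=x+h(\mathrm{Id}-hJ)^{-1}g(x)$. The scheme in [19] returns $x+hg(v)$, whereas Algorithm 4.1 returns

$$
v+(\mathrm{Id}-hJ)^{-1}\big(x+hg(v)-v\big)=x+hg(v)+\tfrac12h^4g'g''(g,g)+O(h^5).
$$

In [19, Appendix A], the coefficient of $f'f''(f,f)$ in $f_3$ is $11/24$. The correction changes it to $-1/24$, its value in the exact implicit Euler target $\hat f_h=(\mathrm{id}-\phi_{-h,f})/h$.

The gain is strict for every $L\ge1$. Take $x=0$ and $g(y)=(1+y+y^2)/13$ in one coordinate. The Newton errors satisfy $|e_0|\asymp h$ and $|e_{l+1}|\asymp h|e_l|^2$. Hence the output of [19] differs from the implicit Euler step by a quantity of exact order $h^{2^{L+1}}$.

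### 5.2. Reusing Jacobians

Suppose the schedule starts with $m_0\ge0$ rounds of values. It continues with cycles of lengths $m_1,\dots,m_J$, each evaluating Jacobians in its first round only. By (3.1), a cycle of length $m$ multiplies $S_j+1$ by $m+1$. Thus

$$
p=(m_0+2)\prod_{i=1}^J(m_i+1)-2 .
$$

### 5.3. Short windows

For $\mathbf k=(0)$ we obtain $p_M=2M$. Dahlquist's bound for linear multistep formulas therefore holds for every one-round loss within this budget.

For $\mathbf k=(0,0)$ we obtain $p_1=4$, which the Hermite–Simpson residual attains. With three snapshots we obtain $p_2=6$, although counting Hermite conditions suggests $7$. The formula that annihilates polynomials of degree $7$ has $\sum_m\alpha_{m,1}=0$, so it fails to control a constant bias. This explains the rounding in (3.2).

## Summary

In large dimension, the optimal order of a deterministic solver is determined by the recursion (3.1). When $\beta\ne0$, fixed-point unrolling attains the optimum for its calls, and Newton unrolling attains it after one additional linear solve. A loss that also uses the observed endpoint attains twice the order of a shooting loss and, in the sense of Definition 2.1, no more.

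Several questions remain outside these results. First, the budget (2.2) is too small to be informative in the low-dimensional experiments of [19], although the upper bounds apply there. Second, the estimates concern exact data and $h\to0$. The weights in (4.4) can amplify noise, and we make no claim about stiff problems. Finally, warm starts from earlier training epochs supply information about the network that our model does not include.

## Appendix A. Calculation of the weights

Let $\omega(t)=\prod_{m=0}^M(t-m)$.

**Lemma A.1 (A polynomial with equal weighted integrals).** *There is a unique polynomial $q$ of degree at most $M-1$ with*

$$
\int_m^{m+1}q(t)\,\omega(t)^p\,dt=1,\qquad m=0,\dots,M-1. \tag{A.1}
$$

*Its degree is $M-2$ if $M$ and $p$ are both even, and $M-1$ otherwise. Hence $p_M=(M+1)p+\deg q$.*

*Proof.* The weight $\omega^p$ has constant sign on each interval $(m,m+1)$. If all $M$ integrals vanish, then $q$ has a zero in each interval, so $q=0$. The square linear system (A.1) is therefore uniquely solvable.

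If $p$ is odd, the signs of $\omega^p$ alternate. By (A.1), $q$ takes the sign of $\omega^p$ somewhere in each interval. It has $M-1$ sign changes, so its degree is $M-1$.

Let $p$ be even. By uniqueness, $q(t)=q(M-t)$. Thus $q(t)=Q(u)$ with $u=(t-M/2)^2$ and $\deg Q\le n:=\lceil M/2\rceil-1$. The product formulas for sine and cosine give

$$
\chi(u):=\frac{(\sin\pi t/\omega(t))^p}{\int_0^1\sin^p\pi s\,ds}=\chi(0)\prod_{j\ge1}\Big(1-\frac u{u_j}\Big)^p,\qquad u_j=(M/2+j)^2,
$$

with $\chi(0)>0$. For $u<u_1$, the function

$$
\chi(u-w)=\chi(u)\prod_{j\ge1}\Big(1+\frac w{u_j-u}\Big)^p
$$

has strictly positive Taylor coefficients in $w$. Hence $\chi^{(n)}(u)\ne0$.

By construction, $\int_m^{m+1}(Q-\chi)\,\omega^p\,dt=0$, so $Q-\chi$ vanishes at a point of each open interval. The intervals with $m\ge\lfloor M/2\rfloor$ give $n+1$ distinct zeros $u\in[0,M^2/4)$. By Rolle's theorem, $Q^{(n)}=\chi^{(n)}\ne0$ at some point. Thus $\deg q=2n$, as claimed. ∎

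**Lemma A.2 (Existence of the weights).** *There are real weights satisfying (4.3).*

*Proof.* Consider the array of Hermite data at $0,\dots,M$, of orders $0,\dots,p$, in which all first derivatives are $1$ and all other entries are $0$. By linear algebra, it suffices to show that no polynomial $u$ of degree at most $p_M$ has these data.

Suppose one does, and put $U(t)=t-u(t)$. Then $U(m)=m$, and $U'$ vanishes to order at least $p$ at each node. Hence $U'=\tilde q\,\omega^p$, where $\tilde q$ satisfies (A.1) and

$$
\deg\tilde q\le p_M-1-(M+1)p<\deg q .
$$

This contradicts Lemma A.1. ∎

## Appendix B. Proofs

### B.1. Proof of Theorem 3.1(a)

For later use we allow complex $h$ and $x\in\mathcal B(2)$. Let $\Omega$ be the closed ball of radius $1/2$ about $x$. Cauchy's estimates bound the derivatives of $g$ up to order $K+1$ on $\Omega$, uniformly over $\mathcal F$.

Conditions (4.1) determine the homogeneous parts of $P_i^j$ successively, starting from the highest degree. If the nodes lie in $\Omega$, then $P_i^j$ and its derivative are uniformly bounded on $\Omega$. For $|h|\le h_0$, the stage equations in (2.1) and (4.2) are therefore fixed-point equations for contractions of $\Omega^I$. By induction, the vectors $V^j=(v_i^j)_i$ exist, are analytic in $(h,x)$, and have entries within $C|h|$ of $x$. The same holds for the solution $V^*$ of (2.1).

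We prove by induction that

$$
\|V^j-V^*\|\le C|h|^{S_j}. \tag{B.1}
$$

This holds for $j=1$. Assume it up to $j$, fix a stage $i$, and put $E=g-P_i^j$. Let $B_n$ be the ball about $v_i^*$ of radius $\rho_n=C|h|^{S_{\iota(j,n)}}$. Since $\iota(j,n)$ is nonincreasing in $n$, for small $h$ we have

$$
B_0\subset B_1\subset\dots\subset B_{K_j}\subset\Omega .
$$

By (4.1), $E^{(n)}$ vanishes at a point of $B_n$. Consequently

$$
\sup_{B_n}\|E^{(n)}\|\le2\rho_n\sup_{B_n}\|E^{(n+1)}\|.
$$

Also $E^{(K_j+1)}=g^{(K_j+1)}$ is bounded. Combining these inequalities gives

$$
\|E(v_i^*)\|\le C\prod_n\rho_n\le C|h|^{S_{j+1}-1}.
$$

It follows that

$$
\|P_i^j(v_i^{j+1})-g(v_i^*)\|\le C\|V^{j+1}-V^*\|+C|h|^{S_{j+1}-1}. \tag{B.2}
$$

Subtract the two systems of stage equations and use (B.2). Absorbing the term $C|h|\,\|V^{j+1}-V^*\|$ proves (B.1) for $j+1$.

Now (B.2) with $j=r$ gives $\|\Psi_{h,g}-\Phi_{h,g}\|\le C|h|^{p+1}$. If the scheme has order at least $p$, then $\Phi_{h,g}(x)-\phi_{h,g}(x)$ is analytic and uniformly bounded on a fixed disc, and vanishes to order $p+1$ at $h=0$. The Schwarz lemma bounds it by $C|h|^{p+1}$. ∎

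### B.2. Hiding a polynomial from the measurements

Both lower bounds use a triangular polynomial system whose last component is invisible to the algorithm.

Let $D\ge3r+3$ and $d=\lfloor (D-1)/(r+1)\rfloor$. Then $d\ge2$ and $2/d\le(3r+3)/D$. For $1\le i\le j\le r$ put

$$
\nu_{j,i}=\#\{0\le n\le K_j:\ \iota(j,n)=i\}.
$$

The definitions give

$$
\sum_{i=1}^j\nu_{j,i}S_i=S_{j+1}-1,\qquad k_i+1\le\sum_{l=i}^j\nu_{j,l}\le K+1. \tag{B.3}
$$

For the lower bound in (B.3), note that $\iota(j,n)\ge i$ whenever $n\le k_i$.

Let $\mathcal G_j$ be the space of polynomial maps $G_j(z_1,\dots,z_j)\in\mathbb R^d$ that are homogeneous of degree $\nu_{j,i}$ in each $z_i\in\mathbb R^d$. Thus $\mathcal G_0=\mathbb R^d$. Fix any Euclidean norms on these spaces and on the polynomial spaces below. A tuple $G=(G_0,\dots,G_r)$ determines vectors

$$
\xi_1=G_0,\qquad \xi_{j+1}=G_j(\xi_1,\dots,\xi_j).
$$

**Lemma B.1 (Evaluation reduces codimension).** *Let $U$ be finite-dimensional, and let $W$ be a subspace of codimension at most $\kappa$ in the space of homogeneous polynomials $\mathbb R^d\to U$ of degree $\nu$. Let $Z\subset\mathbb R^d$ be a subspace of dimension at least $d/2$. For all $\xi$ in a dense open subset of $Z$, the space $\{w(\xi):w\in W\}$ has codimension at most $\kappa\,\nu!\,(2/d)^\nu$ in $U$.*

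*Proof.* The minors of the map $w\mapsto w(\xi)$ on $W$ are polynomials in $\xi$. Its rank therefore takes its maximal value $\varrho$ on a dense open subset of $Z$.

The scalar homogeneous polynomials of degree $\nu$ on $Z$ form a space of dimension

$$
N=\binom{\dim Z+\nu-1}{\nu}\ge\frac{(d/2)^\nu}{\nu!}.
$$

Choose $N$ points of $Z$ whose evaluation functionals on this space are independent. Evaluation at these points maps the full space of $U$-valued polynomials onto $U^N$. The image of $W$ thus has dimension at least $N\dim U-\kappa$. It also has dimension at most $N\varrho$. Hence $\dim U-\varrho\le\kappa/N$. ∎

**Lemma B.2 (The last component can be hidden).** *There is $c>0$ with the following property. Suppose an algorithm makes at most $N_i$ linear measurements of $G$ in round $i$, with $N_i$ as in (2.2). Then there is a tuple $G$ with all $\|G_j\|\le1$ and $\|\xi_{r+1}\|\ge c$ for which the algorithm obtains the same results as for*

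$$
G^0=(G_0,\dots,G_{r-1},0).
$$

*The constant $c$ does not depend on the algorithm.*

*Proof.* Define

$$
\kappa_{j,0}=0,\qquad \kappa_{j,i}=(\kappa_{j,i-1}+N_i)\,\nu_{j,i}!\,(2/d)^{\nu_{j,i}}.
$$

By (B.3) and (2.2),

$$
\kappa_{j,j}\le(K+1)!\sum_{i=1}^jN_i(2/d)^{k_i+1}\le d/2. \tag{B.4}
$$

Let $U_{j,i}$ be the space of $\mathbb R^d$-valued polynomials in $z_{i+1},\dots,z_j$, homogeneous of degrees $\nu_{j,i+1},\dots,\nu_{j,j}$. Thus $U_{j,0}=\mathcal G_j$ and $U_{j,j}=\mathbb R^d$. The recursion and (B.4) also give

$$
\kappa_{j,i}\le\frac d2\prod_{l=i+1}^j\frac{(d/2)^{\nu_{j,l}}}{\nu_{j,l}!}<\dim U_{j,i}.
$$

Call a set *$(\kappa,c)$-thick* if it contains the closed ball of radius $c$ about $0$ in some subspace of codimension at most $\kappa$.

We construct $G$ while the algorithm runs. Let $\mathcal N_{j,i}\subset\mathcal G_j$ be the common kernel of the functionals of rounds $1,\dots,i$, restricted to the summand $\mathcal G_j$. Set $\mathcal N_{j,0}=\mathcal G_j$. After seeing the functionals of round $i$, we choose $G_{i-1}\in\mathcal N_{i-1,i-1}$. We answer that round using the tuple $(G_0,\dots,G_{i-1},0,\dots,0)$.

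We maintain the following property after round $i$, with $c_i>0$ independent of the algorithm: for every $j\ge i$,

$$
X_{j,i}=\{H(\xi_1,\dots,\xi_i,\cdot):\ H\in\mathcal N_{j,i},\ \|H\|\le1\}\subset U_{j,i}
\quad\text{is }(\kappa_{j,i},c_i)\text{-thick}. \tag{B.5}
$$

This holds for $i=0$ with $c_0=1$. Assume it for $i-1$. The answers already given determine the functionals of round $i$.

*Imposing the new constraints.* Fix $j\ge i$, and let $W$ be the subspace provided by (B.5) for $X_{j,i-1}$. Consider partial evaluation at $\xi_1,\dots,\xi_{i-1}$ on $\mathcal N_{j,i-1}$. Taking preimages of minimal norm gives a linear right inverse $T:W\to\mathcal N_{j,i-1}$ with $\|T\|\le1/c_{i-1}$. The space

$$
W_j=\{w\in W:\ Tw\in\mathcal N_{j,i}\}
$$

has codimension at most $\kappa_{j,i-1}+N_i$ in $U_{j,i-1}$. Every element of its ball of radius $c_{i-1}$ comes from the unit ball of $\mathcal N_{j,i}$.

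*Choosing $\xi_i$.* By (B.4) and (B.5), $X_{i-1,i-1}$ contains the ball of radius $c_{i-1}$ in a subspace $Z\subset\mathbb R^d$ of dimension at least $d/2$. Put $\varrho_j=\dim U_{j,i}-\lfloor\kappa_{j,i}\rfloor$. Let $E^j_\xi:U_{j,i-1}\to U_{j,i}$ be evaluation at $z_i=\xi$. Write $\Pi$ for orthogonal projectors and $\sigma_\varrho$ for the $\varrho$th largest singular value.

A finite intersection of dense open sets is dense, so Lemma B.1 gives

$$
\max_{\|\zeta\|_2\le c_{i-1}}\ \min_{i\le j\le r}\ \sigma_{\varrho_j}\big(E^j_{\Pi_Z\zeta}\,\Pi_{W_j}\big)>0 .
$$

The left side is continuous in the projectors. The projectors satisfying the stated codimension bounds form a compact set, and the inequality holds throughout that set. The left side is therefore at least some $c'>0$ independent of the algorithm.

Take $\xi_i=\Pi_Z\zeta$ for a maximizing $\zeta$. Since $\xi_i\in X_{i-1,i-1}$, there is $G_{i-1}\in\mathcal N_{i-1,i-1}$ of norm at most $1$ with $G_{i-1}(\xi_1,\dots,\xi_{i-1})=\xi_i$. The singular value bound proves (B.5) with $c_i=c'c_{i-1}$.

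*Conclusion.* After round $r$, (B.4) and (B.5) provide $G_r\in\mathcal N_{r,r}$ with $\|G_r\|\le1$ and $\|\xi_{r+1}\|_2=c_r$. The functionals of round $i$ annihilate every $G_j$ with $j\ge i$. By induction on $i$, the actual runs on $G$ and on $G^0$ both coincide with the run just constructed. ∎

### B.3. Proof of Theorem 3.1(b)

Use coordinates $(\tau,z_1,\dots,z_{r+1})\in\mathbb R\times(\mathbb R^d)^{r+1}$, and give any remaining coordinates zero velocity. For a tuple $G$, let $g$ be the field

$$
\dot\tau=0,\qquad \dot z_{j+1}=G_j(z_1,\dots,z_j),\quad 0\le j\le r .
$$

Scale the norms on $\mathcal G_j$ so that $g\in\mathcal F$ whenever all $\|G_j\|\le1$. Measurements of $g$ are linear measurements of $G$. Apply Lemma B.2 to the solver with input $(h,0)$, and let $g^0$ be the field of $G^0$. The solver returns the same output for $g$ and $g^0$.

By homogeneity and (B.3), the solution for $g$ starting at $0$ is

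$$
z_j(t)=\frac{t^{S_j}}{\gamma_j}\,\xi_j,\qquad \gamma_1=1,\qquad \gamma_{j+1}=S_{j+1}\prod_{i\le j}\gamma_i^{\nu_{j,i}}. \tag{B.6}
$$

The last block of $\phi_{h,g}(0)$ is $h^{p+1}\xi_{r+1}/\gamma_{r+1}$, while that of $\phi_{h,g^0}(0)$ is zero. The common output is at least half this distance from one of them.

The Runge–Kutta equations are also triangular. Induction on $j$ shows that block $j$ of stage $i$ equals $h^{S_j}(\psi_j)_i\,\xi_j$. The last block of $\Phi_{h,g}(0)$ is thus $\beta h^{p+1}\xi_{r+1}$, and that of $\Phi_{h,g^0}(0)$ is zero. The same argument applies if $\beta\ne0$. ∎

### B.4. Proof of Theorem 3.2

**Part (a).** Define $T_0[g]=\mathrm{id}$ and $T_{n+1}[g]=T_n[g]'g$, so that $T_n[g]=\partial_t^n\phi_{t,g}|_{t=0}$. By Appendix B.1, for $y\in\mathcal B(2)$ the function $t\mapsto\Psi_{t,g}(y)$ is analytic and uniformly bounded on a fixed disc. Its $n$th derivative at $0$ is $T_n[g](y)$ for $n\le p$. Expanding it to degree $p_M$ in (4.4) gives

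$$
R_h(Y;g)=\frac1h\sum_{m=0}^M\sum_{n=0}^p\alpha_{m,n}h^nT_n[g](y_m)+O(h^{p_M}). \tag{B.7}
$$

For $Y=Y_f(x)$ and $g=f$, the double sum is the functional in (4.3) applied to $u(t)=\phi_{th,f}(x)$. This functional annihilates the Taylor polynomial of degree $p_M$. Hence $R_h(Y_f(x);f)=O(h^{p_M})$, uniformly for $x\in\mathcal B(1)$.

Let $e=g-f$ and $\eta=1/(2p_M)$. Take $x\in\mathcal B(\rho)$ with $\rho\le1$, and suppose $Mh\le\eta/2$. Then $y_m\in\mathcal B(\rho+\eta/2)$. For $n\ge1$, $T_n$ is a polynomial in the derivatives of the field. Cauchy's estimates therefore give

$$
\|e(y_m)-e(x)\|\le Ch\|e\|_{\mathcal B(\rho+\eta)},\qquad \|(T_n[g]-T_n[f])(y_m)\|\le C\|e\|_{\mathcal B(\rho+\eta)}.
$$

Subtract (B.7) for $f$ from (B.7) for $g$. The terms with $n=0$ cancel, and $\sum_m\alpha_{m,1}=1$. Thus

$$
\|R_h(Y_f(x);g)-e(x)\|\le Ch^{p_M}+Ch\|e\|_{\mathcal B(\rho+\eta)}. \tag{B.8}
$$

For constant $e$ and $Ch\le1/2$, this proves (2.3).

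For general $e$ we iterate over nested balls, as in [20]. If $\mathcal L$ is the supremum in (3.3), then

$$
\|e\|_{\mathcal B(\rho)}\le\mathcal L+Ch^{p_M}+Ch\|e\|_{\mathcal B(\rho+\eta)} .
$$

Apply this $p_M$ times, starting at $\rho=1/2$. Since $\|e\|_{\mathcal B(1)}\le2$ and $Ch\le1/2$, we obtain (3.3).

**Part (b).** We reparametrize the system of Appendix B.3 so that the snapshots reveal nothing about it. With $q$ from Lemma A.1, put

$$
\omega_h(\tau)=h^{M+1}\omega(\tau/h),\qquad q_h(\tau)=h^{\deg q}q(\tau/h).
$$

These polynomials have uniformly bounded coefficients for $0<h\le1$. For a tuple $G$, let $g$ be the field

$$
\begin{aligned}
\dot\tau&=1,\\
\dot z_{j+1}&=\omega_h'(\tau)\,G_j(z_1,\dots,z_j),\qquad 0\le j<r,\\
\dot z_{r+1}&=q_h(\tau)\,G_r(z_1,\dots,z_r).
\end{aligned}
$$

Scale the norms on $\mathcal G_j$, independently of $h$, so that the $z$-components of $g$ are bounded by $1/2$ on $\mathcal B(3)$ whenever all $\|G_j\|\le1$. Then $g\in\mathcal F$.

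Run the loss on the fixed window

$$
Y=\big((mh,0,\dots,0)\big)_{m=0}^M .
$$

Each measurement of $g$ is a known number plus a linear measurement of $G$. Lemma B.2 therefore gives fields $g$ and $g^0$ with

$$
\ell_h(Y;g)=\ell_h(Y;g^0),\qquad c\le\|\xi_{r+1}\|\le C, \tag{B.9}
$$

where $c$ and $C$ do not depend on $h$.

For both fields, the solution starting at $0$ has $\tau=t$ and, by (B.6),

$$
z_j(t)=\frac{\omega_h(t)^{S_j}}{\gamma_j}\,\xi_j,\qquad j\le r .
$$

These blocks vanish at every observation time. For $g^0$ the last block vanishes identically, so $Y=Y_{g^0}(0)$. For $g$,

$$
\dot z_{r+1}=q_h(t)\,\omega_h(t)^p\,\bar\xi,\qquad \bar\xi=\frac{p+1}{\gamma_{r+1}}\,\xi_{r+1}.
$$

By Lemma A.1, $z_{r+1}$ increases by exactly $h^{p_M+1}\bar\xi$ over each of the $M$ observation intervals.

Let $e$ be the constant field equal to $h^{p_M}\bar\xi$ in the last block and zero elsewhere. Put $f=g-e$, which belongs to $\mathcal F$ for small $h$. No component of $g$ depends on $z_{r+1}$, so subtracting $e$ cancels these increments and leaves the other blocks unchanged. Hence $Y=Y_f(0)$ as well.

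Suppose the loss has order $s$. The first inequality in (2.3), with true field $g^0$, gives $\ell_h(Y;g^0)\le Ch^s$. The second, with true field $f$ and network $g$, together with (B.9), gives

$$
ch^{p_M}\le\|g-f\|\le C\big(h^s+\ell_h(Y;g)\big)\le C'h^s .
$$

Letting $h\to0$ shows that $s\le p_M$.

**Part (c).** If a shooting loss has order $s$, its first prediction is a solver with error $O(h^{s+1})$, uniformly over $\mathcal F$. Theorem 3.1(b) gives $s\le p$.

Conversely, compute $\hat y_m=\Psi_{mh,g}(x)$ for all $m$ in parallel, using a Gauss scheme of order at least $p$. This is within budget for large $D$. For constant $e=g-f$, Theorem 3.1(a) and Taylor expansion give

$$
\frac{\hat y_m-y_m}{mh}=\sum_{n=1}^p\frac{(mh)^{n-1}}{n!}\big(T_n[g]-T_n[f]\big)(x)+O(h^p)=e+O(h\|e\|)+O(h^p).
$$

This proves (2.3) with $s=p$. ∎

### B.5. Proof of Corollary 3.3

The solver in Algorithm 4.1 and the residual (4.4) are regular. Indeed, analyticity and uniform bounds follow from Appendix B.1; in (4.4) the numerator vanishes at $h=0$ by (4.3). Comparing powers of $h$ in (4.1) and (4.2) shows recursively that the Taylor coefficients are polynomials in the derivatives of the fields. The constant term is $g-f$, by consistency for the solver and by (B.8) for (4.4). Both are within budget for large $D$.

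The derivatives up to any fixed order of members of $\mathcal F$ at a point fill a neighbourhood of zero. Polynomial identities in these derivatives that hold on $\mathcal F$ therefore hold identically.

(a) Consider the residuals of a regular solver $\widetilde\Psi$ and of $\Phi$. Their difference $(\widetilde\Psi_{h,g}-\Phi_{h,g})/h$ depends only on $g$. Suppose its first nonzero coefficient is $h^n\Delta(g)$. The recursion defining the IMDE gives

$$
f_h-\hat f_h=-h^n\Delta(f)+O(h^{n+1}).
$$

By the Schwarz lemma, the two IMDEs thus agree to $O(h^s)$ for all $f$ if and only if $\widetilde\Psi-\Phi=O(h^{s+1})$ uniformly over $\mathcal F$. The claim follows from Theorem 3.1.

(b) The same recursion shows that $f_h-f=O(h^s)$ for all $f$ if and only if $R^{[n]}(f,f)=0$ for $1\le n<s$. By (B.8), the residual (4.4) has this property with $s=p_M$.

Conversely, suppose a regular residual has this property. Its coefficients are Lipschitz on bounded sets of derivatives. For constant $e=g-f$, expansion (3.4) and Cauchy's estimates give

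$$
R_h(Y_f(x);g)=e+O(h\|e\|)+O(h^s)
$$

uniformly. Thus $\|R_h\|$ is a loss of order $s$, and Theorem 3.2(b) gives $s\le p_M$. ∎
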